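# EUF\*: Deciding Equality with Iterated Loop Bodies and Sentinel Guards

Claude

*Autonomous unpublished manuscript*

## Abstract

The logic EUFⁿ of Du, Chen, Hong and Dong adds the iterates $f^n(x)$ of a unary function to the theory of equality with uninterpreted functions. It summarizes loops with unary updates and no inner control flow. Their treatment of loop conditions requires that the equations create no cycles.

We prove that satisfiability is decidable for a much larger logic, EUF\*. It allows the iteration of any simultaneous assignment, with any number of registers and symbols of any arity. It allows *sentinel guards*, which say that a term differs from a fixed value throughout a loop, provided that one register of the term depends on all of its registers. It also allows nested and branching nondeterministic loops, provided that these contain no tests and use only unary symbols. All three can be combined with arbitrary equations and disequations, and with linear and divisibility constraints on iteration counts. The proof turns a nonstandard solution into an ordinary one and gives no complexity bound.

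We obtain a new decidable class of uninterpreted programs. We also show that each of the further guard forms $x\ne y$, $h(x,y)\ne c$ and $k(x)=c$ makes the logic undecidable.

## 1 Introduction

In the theory of equality with uninterpreted functions (EUF), all that is known about a function is that equal arguments give equal results. Congruence closure decides quantifier-free EUF [2], and hence the verification of loop-free uninterpreted programs. With loops, verification is undecidable [3].

Du et al. [1] approach loops by extending the logic. Their EUFⁿ has terms $f^n(x)$, where $f$ is a composition of unary symbols and $n$ is an unknown number. They reduce its satisfiability to existential arithmetic with addition and divisibility. They also identify the limits of the approach. Loop bodies may not contain symbols of higher arity, branches or further loops [1, Theorem 8]. A loop condition contributes a bounded universal quantifier, which they decide only in the absence of periodic equivalences such as $f^n(x)=x$ [1, Theorem 9].

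These restrictions exclude even a list search with an accumulator:

```
while (key(x) != k) { (u, v, x) := (h(u,v,x), u, next(x)) }
```

The difficulty is that an equation elsewhere in the program may close the list into a cycle of unknown length. A binary symbol can combine positions on two such cycles. Its values then first repeat at a least common multiple, and existential arithmetic with addition and least common multiples is undecidable. We show that, for a large class of guards, these coincidences never have to be computed.

The contributions are as follows.

1. We define EUF\* and prove that its satisfiability problem is decidable (Theorem 1). The logic has arbitrary straight-line loop bodies, disequality guards that compare a *led* term (Definition 1) with a fixed value, and test-free unary loops with arbitrary control flow. Cycles are unrestricted.
2. We deduce that verification is decidable for programs built from such loops, with arbitrary tests and assertions outside the loops (Theorem 3).
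3. We prove that three small extensions of the guards are undecidable (Theorem 4). In particular, the periodicity condition of [1, Theorem 9] cannot simply be deleted.

Section 2 defines the logic and Section 3 decides it. Section 4 treats programs and undecidability. Sections 5 and 6 discuss related work and conclude. The appendix handles nested loops.

## 2 Logic of EUF\*

### 2.1 Syntax of EUF\*

Fix a finite signature of symbols of positive arity. There are data variables $a,b,c,\dots$ and number variables $n,m,\dots$.

A *body* $\sigma$ over a finite set $X$ of *registers* assigns to each $x\in X$ a term $x\sigma$ over $X$ and the data variables. The data variables in it are its *parameters*, and $|X|$ is its *rank*. In an algebra $A$, the body acts on *states* $\bar a\in A^X$ by simultaneous assignment. We write $t\sigma$ for substitution, so that $(t\sigma)(\bar a)=t(\sigma\bar a)$.

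**Definition 1 (Led Term).** A term $t$ is *led* for $\sigma$ if it has no registers, or if it contains a register $y$ such that, for some $k\ge1$, every register of $t$ occurs in $y\sigma^k$. A register is *recurrent* if it is itself a led term.

In the loop above, $\mathit{key}(x)$ is led by $x$, and $h(u,v,x)$ is led by $u$.

A *unary program* is a finite directed graph with an initial and a final vertex. Its edges are labelled by bodies over a common set of registers, and these bodies use only unary symbols.

**Definition 2 (EUF\*).** Formulas are built with $\wedge$ and $\vee$ from five kinds of atoms:

1. equations and disequations between register-free terms;
2. quantifier-free formulas of $(\mathbb N,0,1,+,\le,\mid)$;
3. *runs* $\sigma^n\bar a=\bar b$;
4. *guards* $\forall i<n.\ t(\sigma^i\bar a)\ne c$, where $t$ is led for $\sigma$;
5. *paths* $G(\bar a,\bar b,\bar n)$, saying that some path from the initial to the final vertex of the unary program $G$ has edge counts $\bar n$ and takes $\bar a$ to $\bar b$.

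A formula is satisfiable if it holds in some algebra under some assignment, with number variables ranging over $\mathbb N$.

An EUFⁿ formula translates into this logic by pushing negations inward and naming subterms and exponents.

**Theorem 1 (Decidability).** Satisfiability of EUF\* is decidable.

### 2.2 The Axioms of EUF\*

An *entry* of an algebra is a true equation $f(v_1,\dots,v_k)=v$ between its elements. It is a *decomposition* of $v$, with *arguments* $v_1,\dots,v_k$. The *descendants* of $v$ are $v$, its arguments, their arguments, and so on.

Let $\Psi$ be a conjunction of atoms. By adding variables, assume that it has a data variable and that every equation has a variable on one side. Once numbers and paths are chosen, its equations, runs and paths amount to at most $N$ equations $c=t$. Here $N$ is computable from $\Psi$.

We associate with $\Psi$ a two-sorted first-order theory $T_\Psi$. The variables of $\Psi$ become constants, and $S_0$ denotes the finite set of values of the data constants. There are function symbols for $\sigma^i\bar a$, for every body $\sigma$, with the parameters as extra arguments. Likewise there are symbols for the state after a path in any unary program, with paths coded by numbers. Finally, there is a height function $\mathrm{ht}$ from data to numbers. The axioms are:

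- **(A1)** Peano arithmetic, with induction for the whole language, and the recursion equations for runs and paths.
- **(A2)** The negation of every existential sentence that is false in $(\mathbb N,0,1,+,\le,\mid)$.
- **(A3)** Every element has at most $N$ decompositions. An element outside $S_0$ has at most one, and its arguments have smaller height.
- **(A4)** $\Psi$.

The existential theory of $(\mathbb N,0,1,+,\le,\mid)$ is decidable [4, 5], so this set of axioms is recursive.

**Lemma 1 (Initial Model).** If $\Psi$ is satisfiable, then $T_\Psi$ is consistent.

*Proof.* Fix the numbers and paths of a solution, and take the term algebra modulo the equations $c=t$. It maps homomorphically to the algebra of the solution, so it also satisfies the disequations and guards.

Congruent terms are joined by a chain of replacements of one side of an equation by the other. A replacement below the root preserves the head symbol and the classes of the arguments. A replacement at the root occurs only in a class belonging to $S_0$. Thus the other classes have one decomposition, and each decomposition of a class in $S_0$ is that of one of the terms $t$. Let $\mathrm{ht}$ be the least depth of a term in the class. ∎

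### 2.3 An Example of the Construction

Our main task is the converse of Lemma 1. Consider $\sigma(x,y,z)=(f(x),g(y),h(x,y,z))$ and

$$f^p(c)=c\ \wedge\ g^q(c)=c\ \wedge\ \sigma^n(c,c,c)=(a,b,d)\ \wedge\ d\ne c .$$

Suppose that we have a model in which $p,q,n$ are nonstandard and the values of $z$ do not repeat. We first rebuild the two cycles with ordinary lengths, preserving finitely many linear and divisibility relations.

The values of $z$ soon leave the part of the algebra used by the cycles. From then on they can be taken to be new elements, whichever pairs of positions they read. We finish by redirecting the last of them to $d$. The general proof must also handle mutually dependent registers, and loops that traverse the same elements at different speeds.

## 3 The EUF\* Decision Algorithm

### 3.1 Overview of the Algorithm

Put the input in disjunctive normal form. For each conjunction $\Psi$, run two searches in parallel.

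> **Algorithm 1 (Solve).**
> (i) Enumerate all choices of numbers and paths. Test each by congruence closure, and return SAT if one satisfies $\Psi$.
> (ii) Enumerate all proofs from $T_\Psi$, and return UNSAT if one derives a contradiction.

Termination rests on the following theorem.

**Theorem 2 (Transfer).** If $T_\Psi$ has a model, then $\Psi$ is satisfiable.

Fix a model, with numbers $M\supseteq\mathbb N$ and algebra $A$. Elements of $\mathbb N$ are *standard*. Terms, bodies and finite sets are always finite in the ordinary sense.

A *statement* is an atom whose variables have been replaced by elements of $A$ and $M$, called its *names*. We also admit *closure statements*. The closure statement for $c$ lists the decompositions of $c$ in $A$ and says that there are no others.

Runs and guards have the rank of their body. Equations, disequations, arithmetic and closure statements are *basic* and have rank 0. Path statements are set aside until Section 3.6.

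A *realization* of finitely many statements is an ordinary solution of them, with the names treated as variables. A set $\Gamma$ *follows from* $\Delta$ if every realization of $\Delta$ satisfies $\Gamma$. To *record* a fact is to add finitely many true statements expressing it. We always record that distinct data names are unequal, and we identify them with their realizations. When we split an interval of time, we record the linear relations and residues that describe the split.

We show by induction on rank that every finite set of true statements is realizable.

### 3.2 Free Completions and Descent

The *table* of a subset $C$ of an algebra consists of the entries lying wholly in $C$. The *free completion* of a finite partial algebra recursively adds a new element for every undefined application. We call the new elements *fresh*.

A fresh element has exactly one decomposition and is not its own proper descendant. An application with a fresh argument has a fresh value. If $C$ is a subset of an algebra $B$, the free completion of its table maps homomorphically to $B$, fixing $C$.

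Every finite set of true basic statements is realizable. For the data, take the free completion of the set of all values mentioned, including values of subterms. For the numbers, use (A2).

**Lemma 2 (Persistence).**

(a) The subalgebra generated by a finite tuple $\bar a$ is the free completion of a finite subset containing $\bar a$. Hence the equations satisfied by $\bar a$ follow from finitely many of them.

(b) For each body $\sigma$ and equation $E$ over its registers, there is $K\in\mathbb N$ with the following property. For any state $\bar a$, if $E$ holds at $\sigma^i\bar a$ for $i\le K$, then it holds for all $i\in M$.

*Proof.* (a) Let $F$ be the subalgebra. Choose a finite, subterm-closed set of terms in $\bar a$ whose set $C$ of values contains $\bar a$, $S_0\cap F$, and the arguments of all decompositions in $F$ of these elements. Every other element of $C$ has its unique decomposition in $C$. So all decompositions in $F$ of elements of $C$ lie in $C$, and elements of $F\setminus C$ decompose uniquely. By induction on terms, the map from the free completion onto $F$ is injective.

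(b) We claim that some initial segment $E,E\sigma,\dots,E\sigma^K$ implies all the equations $E\sigma^i$ in $A$. Otherwise choose, for each $k$, a tuple $\bar a_k$ satisfying the first $k$ of them but not all. In a nonprincipal ultrapower, the limit tuple satisfies all of them.

The proof of (a) used only the bounds on decompositions, so it applies to this tuple together with the parameters. Thus all $E\sigma^i$ follow from finitely many equations true of the limit. Those equations hold for some $\bar a_k$, a contradiction. The initial segment is therefore an invariant of $\sigma$, and induction in $M$ finishes the proof. ∎

Let $\tau$ be a body and $\bar c$ a state. Let $Q$ be a finite, subterm-closed set containing the registers and the terms $x\tau$. The corresponding *tracks* are the sequences $q(i)=q(\tau^i\bar c)$ for $q\in Q$. An element is *plain* if it has exactly one decomposition and is neither a parameter of $Q$ nor a component of $\bar c$. The next lemma holds both in $A$ and in realizations.

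**Lemma 3 (Descent).** Let $v_0=q_0(i),v_1,\dots,v_m$ be plain, with $v_{l+1}$ the $j_l$-th argument of $v_l$. Then $v_l=q_l(i-d_l)$ with $q_l\in Q$ and $0=d_0\le\dots\le d_m\le i$, and the following hold.

(a) The term $q_l$ determines the head symbol of $v_l$. Together with $j_l$, it determines $q_{l+1}$ and the standard number $d_{l+1}-d_l$.

(b) If $m\ge1$ and $q_m=q_0$, then $d_m\ge1$, and some $v_l$ with $l<m$ equals $y(i-d)$ for a register $y$ occurring in $y\tau^{d_m}$. Here $l,y,d$ depend only on $q_0,j_0,\dots,j_{m-1}$.

*Proof.* While the term representing $v_l$ is a register $y$, replace $y(i')$ by $(y\tau)(i'-1)$. Since $v_l$ is plain, this never reaches a parameter or a register at time 0. Nor does it enter a cycle of registers that copy one another, since these hold only components of $\bar c$. It therefore ends at a compound term, which exhibits the decomposition of $v_l$. Let $q_{l+1}$ be its $j_l$-th argument.

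Passing to proper subterms alone cannot lead back to $q_0$. A return must pass through a register $y$, and going round once shows that $y$ occurs in $y\tau^{d_m}$. ∎

### 3.3 Regular Bodies and Tubes

Fix a rank $r\ge1$.

**Definition 3 (Regular Body).** A body $\sigma$ is *regular* if it has a nonempty set $Z$ of registers with two properties. For $z\in Z$, the term $z\sigma$ is compound and contains every register. For $x\notin Z$, the term $x\sigma$ contains no register of $Z$. A *core term* is a subterm of some $z\sigma$ that contains a register of $Z$.

The registers outside $Z$ evolve on their own, under a body of smaller rank.

**Lemma 4 (Regularization).** A true run or guard of rank $r$ follows from true statements of smaller rank and true runs and guards with regular bodies of rank $r$. Each of the latter guards mentions a register of $Z$.

*Proof.* Choose $m$ such that the relation "$x'$ occurs in $x\sigma^m$" is idempotent. For a guard on $t$, with $y$ and $k$ as in Definition 1, take $m$ to be a multiple of $k$.

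A run reduces to a run of $\sigma^m$ and fewer than $m$ further steps. A guard reduces to guards on the terms $t\sigma^j$, $j<m$, for $\sigma^m$. These terms are led. Indeed, $y$ occurs in $y\sigma^m$, so some register $y'$ of $y\sigma^j$ has $y$ occurring in $y'\sigma^{m-j}$. Every register of $t\sigma^j$ occurs in $y\sigma^{m+j}$, and hence in $y'\sigma^{2m}$.

We may thus assume that $m=1$. The set $V(x)$ of registers of $x\sigma$ is then closed under $\sigma$. Put $Z=\{x:V(x)=X\}$. A guard led by $y\notin Z$ concerns only $V(y)$, and so has smaller rank. If $Z$ is empty, a run of length $n>0$ follows from equations and runs of length $n-1$ on the sets $V(x)$. Otherwise $\sigma$ is regular, or it is the identity on one register. In the last case basic statements suffice, as they do for register-free guards. ∎

Given a finite set $S\supseteq S_0$, call a state *critical* for a regular body if some core term takes a value in $S$ there.

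**Definition 4 (Tube).** A *tube* is a triple $T=(\sigma,\bar a,\ell)$, where $\sigma$ is regular of rank $r$, the number $\ell$ is nonstandard, and $\ell$ is the first time at which $\sigma^\ell\bar a$ is critical. For $h\in\mathbb N$, the statement $T[h]$ gives the value of $\sigma^{\ell-h}\bar a$ and says that no earlier state is critical.

For $h'\ge h$, the statement $T[h]$ follows from $T[h']$ and basic statements. For a core term $p$, we call $p(t)=p(\sigma^t\bar a)$ a *core value at time $t$*.

If $d\ge2$, then $p'\sigma^d$ contains every core term, for each core term $p'$. Core values before time $\ell$ lie outside $S_0$, so (A3) gives

$$\mathrm{ht}(p(t))<\mathrm{ht}(p'(t'))\qquad\text{whenever } t+2\le t'<\ell. \tag{1}$$

In particular, an element is a core value at no more than two times before $\ell$.

**Lemma 5 (Cutting).** Take finitely many true regular runs and guards as in Lemma 4. For a suitable $S$, they follow from true basic statements and finitely many statements $T[0]$.

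*Proof.* Let $S$ contain $S_0$ and the components of all initial and final states. For each guard $t\ne c$, add the descendants of $c$ down to the depth of $t$. This set is finite by (A3). Record the closure statements for its elements. Then, in any realization, a state that violates a guard is critical.

If $\sigma\bar s$ is critical, then some $p\sigma$ has a value in $S$ at $\bar s$. This term contains every register, so the components of $\bar s$ are descendants of $S$ at bounded depth. A run therefore visits only finitely many distinct critical states.

Consider a run of length $n$. Its first and last states are critical. List its critical times $0=t_0<t_1<\cdots$, stopping when $t_k=n$ or when the state at $t_k$ repeats that at an earlier $t_j$. This takes a standard number of steps. In the second case there is $j'$ with $j\le j'<k$ and $(t_k-t_j)\mid(n-t_{j'})$. Record this relation.

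Each segment between consecutive listed times either has standard length or consists of one step followed by a tube. The segments determine the final state. They also imply the guard, once we record it at the listed times below $n$ and throughout the standard segments. ∎

We keep this $S$ fixed for the rest of the induction step.

### 3.4 Overlap Processing

A tube *meets* a family of tracks if, for infinitely many standard $t$, some core value at time $t$ equals some $q(i)$ with $i\in M$. For each tube, fix $z\in Z$ and a position $w$ of $z$ in $z\sigma$. Descending along $w$ leads from $z(t+1)$ to $z(t)$.

**Lemma 6 (Overlap).** Suppose that a tube meets the tracks of $(\tau,\bar c,Q)$. There are standard $t_0$ and $\alpha,\beta\ge1$ such that, for every core term $p$ and every $j<\alpha$, some $q\in Q$ and $i\in M$ satisfy

$$p(t_0+j+\alpha k)=q(i+\beta k)\qquad\text{for all }k\in M. \tag{2}$$

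For at least one pair $(p,j)$, the term $q$ is a recurrent register of $\tau^\beta$. If the meetings occur at standard times of the tracks, then all the numbers $i$ are standard.

*Proof.* By (1), core values at large standard times are plain. From a meeting at a large time $t$, descend to $z(t-1)$, and then repeatedly along $w$. By Lemma 3(a), the terms representing $z(t-1),z(t-2),\dots$ become periodic within $|Q|$ steps. This gives

$$z(t_0+\alpha k)=q_*(i_0+\beta k)\qquad(0\le k\le K),$$

where $(q_*,\alpha,\beta)$ ranges over a finite set. By choosing $t$ large, we make $t_0$ and $K$ as large as we wish. Apply Lemma 2(b) to the body that runs $\sigma^\alpha$ and $\tau^\beta$ side by side. It extends the identity to all $k\in M$.

The value $p(t_0+j+\alpha k)$ is reached from $z(t_0+\alpha(k+2))$ along a position independent of $k$. Lemma 3(a) gives (2) for standard $k$, and Lemma 2(b) extends it to $M$. The descent along $w^\alpha$ returns to $q_*$, so Lemma 3(b) supplies the recurrent register. Finally, $i_0$ is at most the time at which the track was met, and each $i$ differs from $i_0$ by a standard number. ∎

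Name the states $\tau^i\bar c$ occurring in (2). By Lemma 2(a), finitely many recorded equations make (2) hold for all $k\in\mathbb N$ in every realization.

Call a tube *reducible* if it meets the tracks of some body of rank less than $r$.

**Lemma 7 (Reducible Tubes).** If $T$ is reducible, then $T[0]$ follows from true statements of rank less than $r$.

*Proof.* Record (2). The state of the tube at any given time then follows from statements of smaller rank. The registers outside $Z$ have their own run. Those in $Z$ are given by (2) and runs of $\tau^\beta$, or by equations if the time is below $t_0$. This supplies the final state.

It remains to exclude critical states. Let $y(i+\beta k)$ be the right side of an identity (2) with $y$ recurrent. For $t\ge t_0+j+2$, put $k(t)=\lfloor(t-t_0-j-2)/\alpha\rfloor$. Every core value at time $t$ has $y(i+\beta k(t))$ as a descendant at bounded depth. Let $D$ be the finite set of descendants of $S$ down to that depth, and record its closure statements. A critical state at time $t$ then forces $y(i+\beta k(t))\in D$.

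By (1), only finitely many $k\le k(\ell)$ have $y(i+\beta k)\in D$ in $A$. On the intervals that remain when these $k$ are removed, record the initial states and the guards $y\ne d$ for $d\in D$. These guards are led for $\tau^\beta$. Only finitely many times $t<\ell$ are left uncovered. Record the states at those times and the fact that they are not critical. ∎

Two irreducible tubes are *parallel* if they share infinitely many core values at standard times.

**Lemma 8 (Parallel Tubes).** If $T_1$ and $T_2$ are parallel, then each $T_1[h]$ follows from some $T_2[h']$ and true statements of rank less than $r$.

*Proof.* Apply Lemma 6 to $T_1$ and the subterms of the body of $T_2$. All offsets $i$ are standard. Every $q$ in (2) is a core term of $T_2$, since otherwise $T_1$ would be reducible. Thus each core value of $T_1$ at a time $t\ge t_0$ is a core value of $T_2$ at time $\beta t/\alpha+O(1)$. Here $O(1)$ denotes a standard bound. Taking $t=\ell_1$ gives $\ell_2\le\beta\ell_1/\alpha+O(1)$.

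The same holds in the other direction, with some ratio $\beta'/\alpha'$. Composing the two correspondences at standard times and using (1) gives $\beta\beta'=\alpha\alpha'$. Hence $\alpha\ell_2-\beta\ell_1$ is a standard integer. Record its value, the residue of $\ell_1$ modulo $\alpha$, and (2).

Now consider a core value of $T_1$ at a time $t\le\ell_1$ in a realization. Times below $t_0$ are covered by basic statements. If $\ell_1-t$ exceeds a suitable standard bound, the corresponding time is below $\ell_2$, so the value avoids $S$. Take this bound larger than $h$. The remaining times correspond to times within some standard distance $h'$ of $\ell_2$. There $T_2[h']$ and basic statements give the values exactly. The registers outside $Z$ are again supplied by a run of smaller rank. ∎

### 3.5 Gluing

**Lemma 9 (Gluing).** Assume that all finite sets of true statements of rank less than $r$ are realizable. Let $\Gamma$ be such a set, and let $T_1,\dots,T_m$ be irreducible and pairwise nonparallel. Then $\Gamma\cup\{T_1[h],\dots,T_m[h]\}$ is realizable for every $h\in\mathbb N$.

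*Proof.* For each tube write $e=\ell-h$. By (1), after increasing $h$ we may assume that $h\ge1$ and that $\Gamma$ has no closure statement for a core value at time $e-1$ or $e$. Recovering the original tube statements requires only equations, disequations and arithmetic, which we add to $\Gamma$.

A *tie* of a tube is an equation $z'=p$, where $z'\in Z$ and $p$ is a core term not containing $z'$. Let $\nu$ bound the number of ties of each tube.

**Step 1: The part to be preserved.** Choose a finite set $P\subseteq A$ containing:

- $S$, and the data names and values of register-free subterms in $\Gamma$;
- the initial states and parameters of the tubes;
- the values of all subterms of each tube's body at times $e-\nu-2,\dots,e$.

Add to $\Gamma$ the table and disequations of $P$. For each tube, add the run of the registers outside $Z$ up to time $e-\nu-2$.

Let $\mathcal L$ be the following finite list of tracks, each with a range of times. For every run or guard in $\Gamma$, take its registers and the subterms of its body and guard term, up to its final time. For every tube, take the $Z$-free subterms of its body, up to time $e$. All these tracks have rank less than $r$.

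**Step 2: Auxiliary statements.** We form a further set $\Delta$ of true statements of rank less than $r$.

By irreducibility and (1), we can choose a standard $K$ with the following property. For each tube, the first $|\mathcal L|+1$ elements of the descent from $z(K)$ along $www\cdots$ lie outside $P$ and are not values of tracks in $\mathcal L$. Record their closure statements. Record the guards saying that each recurrent register in $\mathcal L$ avoids them throughout its range. By Lemma 3(b), in any realization $z(K)$ is not a value of a track in $\mathcal L$ within its range.

Since the tubes are nonparallel, we may also assume that $z(K)$ is not a core value of another tube at any standard time.

No tie $z'=p$ holds at all large standard times in a residue class modulo any $\alpha\ge1$. If it did, the other registers would evolve along that class under $x\mapsto x\sigma^\alpha[p/z']$. This body has rank $r-1$, and the tube would meet its track $p$. So, for each tie, each $\alpha\le\nu$ and each residue modulo $\alpha$, choose a standard time above $K$ in that class at which the tie fails.

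Let $d$ bound the depths of the tube bodies. Choose a standard $K'$ above all these failure times and above $K+Kd+2$. Record the values of all subterms of the tube bodies up to time $K'$, with their table and disequations. Record $e>K'+\nu+2$ for each tube.

Realize $\Gamma\cup\Delta$ in an algebra $B$. Let $R\subseteq B$ consist of $P$ and the values of the tracks in $\mathcal L$. Let $B'$ be the free completion of $R$. It satisfies $\Gamma$ and maps homomorphically to $B$.

**Step 3: Running the tubes freely.** Run each tube in $B'$ up to the realized value of $e$. Call the times $e-2,e-1,e$ *late*, and match them with the corresponding times in $M$. All $Z$-free subterms take their values in $R$. From time $e-\nu-2$ on, these values are the same as in $A$. We establish three facts.

**(F1)** *The value $z(K)$ and all core values after time $K$ are fresh. Equal fresh core values of one tube have times differing by at most 1.*

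The image of $z(K)$ in $B$ lies outside $R$, and later core values have $z(K)$ as a descendant. A gap of two or more would make a fresh element its own proper descendant.

**(F2)** *A core value after time $K$ is not a core value of another tube.*

A fresh argument of a core value is a core value of the same tube. So a counterexample makes $z(K)$ of the first tube a core value of the second, at some time $t$. The recorded disequations exclude $t\le K'$. If $t>K'$, then this element has a chain of more than $Kd$ fresh descendants. That is impossible, since it is given by a term of depth at most $Kd$ over $R$.

**(F3)** *If two late core values of a tube are equal in $B'$, then they are equal in $A$.*

Express both values as terms in the state at the earlier of their two times. *Split* this equation: as long as both sides are compound and contain a register of $Z$, pass to the equations between their arguments. This is valid in $B'$ by freshness. An equation with exactly one $Z$-free side cannot arise, since only that side would have a value in $R$.

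We are left with equations between $Z$-free terms, trivial equations, and equations $z'=u$ with $z'\in Z$. In the last case $u$ does not contain $z'$, by freshness. Moreover $u$ has the form $p\sigma^k$ for a core term $p$. Such a term contains every register when $k\ge1$. Hence $k=0$, and $z'=u$ is a tie.

Apply $\sigma$ to each tie and split again, one time step earlier. Repeat this process. Suppose that it produces a chain of $\nu+1$ ties. Then some tie reappears after $\alpha\le\nu$ steps. Splitting is syntactic, so this tie propagates backward in steps of $\alpha$ through all times above $K$. It reaches a recorded failure, a contradiction.

The process therefore ends with no ties. The original equation is a consequence of equations between $Z$-free values at times $e-\nu-2,\dots,e$. These hold in $A$, which proves (F3).

**Step 4: Redirecting the ends.** Let $\psi$ send each late core value in $B'$ to the corresponding value in $A$, which belongs to $P$. This is well defined by (F2) and (F3). Extend $\psi$ by the identity on $R$. It sends each entry evaluating a core term at a late time to an entry of $R$.

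Let $W$ consist of the late core values $v$ that satisfy

$$\mathrm{ht}(\psi v)\ \ge\ \min_{z'\in Z}\mathrm{ht}(z'(e)),$$

where the right side is computed in $A$ for the tube of $v$. The final values of the registers in $Z$ belong to $W$. By (1), (F1) and (F2), an element of $W$ occurs only in its own tube, at time $e-1$ or $e$. Let $\varphi$ be $\psi$ on $W$ and the identity elsewhere.

Take the entries of $R$ and the entries that evaluate core terms before time $e$. Any of these with an argument in $W$ belongs to time $e-1$, and its result is in $W$ by (A3). We claim that applying $\varphi$ to all these entries gives a functional table.

Consider two distinct entries with the same symbol, whose arguments agree under $\varphi$. One of them, say the first, has an argument in $W$. There are two cases.

- *All its arguments lie in $W\cup R$.* The same is then true of the second entry. The image of the first is an entry of $R$. The second either has an argument in $W$, so that its image is also an entry of $R$, or it is that entry of $R$ itself. In both cases the results agree.
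- *It has a fresh argument outside $W$.* The second entry shares this argument. By (F1) and (F2), it belongs to the same tube at a late time. The arguments agree under $\psi$, so the results do too. The second result is then also in $W$, and the results agree under $\varphi$.

Let $B''$ be the free completion of this table. It extends the table of $R$, so the equations, disequations, runs and guards of $\Gamma$ hold. Among the elements of $R$, only those of $\psi(W)$ gain decompositions. By the choice of $h$, the closure statements of $\Gamma$ hold as well.

By induction on time, each tube computes in $B''$ the $\varphi$-images of its values in $B'$. It therefore ends in the required state. Each earlier core value is a fresh element, or an early value covered by the recorded disequations, or a core value of $A$ before time $\ell$. None lies in $S$. ∎

### 3.6 Correctness

**Lemma 10 (Paths).** If every finite set of true statements without paths is realizable, then so is every finite set of true atoms, including paths.

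The proof is in Appendix A.

*Proof of Theorem 2.* We realize finite sets of true statements without paths by induction on their maximal rank $r$. Rank 0 was treated in Section 3.2. For $r\ge1$, Lemmas 4 and 5 leave statements of smaller rank and finitely many tubes. Lemma 7 removes the reducible tubes. Lemma 8 removes tubes until no two are parallel. Lemma 9 realizes what remains. By (A4) and Lemma 10, $\Psi$ is satisfiable. ∎

*Proof of Theorem 1.* Search (i) succeeds exactly when $\Psi$ is satisfiable. By Lemma 1, Theorem 2 and the completeness theorem for first-order logic, search (ii) succeeds exactly when $\Psi$ is unsatisfiable. ∎

## 4 Applications of EUF\*

### 4.1 Verification of Uninterpreted Programs

We use the programs of [1, 3], extended with the nondeterministic condition `*`. A program is correct if no assertion fails in any algebra. The registers of a loop are the variables that it assigns, and its other variables are parameters.

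A *sentinel loop* has a straight-line body of assignments and assumptions, with symbols of any arity. Its assumptions, and its condition unless that is `*`, are conjunctions of disequalities. When expressed in the values at the loop head, each disequality compares a led term with a register-free term.

A *unary loop* is a `while(*)` loop whose body is built from copies, unary assignments, `if(*)` and `while(*)`, nested to any depth.

**Theorem 3 (Verification).** Correctness is decidable for programs whose assertions lie outside loops and whose outermost loops are sentinel loops or unary loops. Tests outside loops may be arbitrary Boolean combinations of equations and of linear and divisibility constraints on iteration counts.

*Proof.* Treat each outermost loop as one instruction. There are then finitely many control paths to each assertion. Encode each of them with fresh variables for the intermediate states. A sentinel loop contributes a run, a guard for each disequality, and the negation of its condition at exit, unless the condition is `*`. A unary loop contributes a path atom for its control-flow graph. Conjoin the negated assertion and apply Theorem 1. ∎

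These programs may recompute values that they have discarded, so they need not be coherent in the sense of [3]. They may also traverse cyclic and overlapping structures.

### 4.2 Limits of Decidability

**Theorem 4 (Undecidable Guards).** Satisfiability becomes undecidable if guards may also take any one of the following forms, where $x$ and $y$ are recurrent registers:

(a) $x\ne y$, even when all symbols are unary;

(b) $h(x,y)\ne c$;

(c) $k(x)=c$.

*Proof.* By the undecidability of Hilbert's tenth problem over $\mathbb N$ [7], it suffices to define $n=p(p+1)$ for $p\ge1$. This relation and addition define multiplication existentially. Each use of it receives its own symbols, so that the uses do not interfere.

Runs and sentinel guards can state that $c$ has exact period $p$ under $f$ and exact period $p+1$ under $g$. Add $n\ge1$ and $f^n(c)=g^n(c)=c$. Then $p(p+1)\mid n$. It remains to exclude a simultaneous return to $c$ at a time $0<i<n$.

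For (a), require $f^i(c)\ne g^i(c)$ at these times. For (b), require $h(f^i(c),g^i(c))\ne h(c,c)$.

For (c), take data variables $\mathbf 0\ne\mathbf 1$. Require $k(c)=\mathbf1$, and use two equality guards to make $k$ equal to $\mathbf0$ on the rest of both cycles. Eight equations specify a symbol $o(u,v,w)=u\vee(v\wedge w)$ on $\{\mathbf0,\mathbf1\}$. Run

$$(x,y,u)\mapsto\bigl(f(x),\,g(y),\,o(u,k(x),k(y))\bigr)$$

for $n-1$ steps from $(f(c),g(c),\mathbf0)$, and require the final value of $u$ to be $\mathbf0$.

Each construction forces $n=p(p+1)$. Conversely, for this $n$ each is satisfied by two cycles that meet only at $c$, with $h$ distinguishing $(c,c)$ from all other pairs. ∎

**Corollary 1.** Verification is undecidable for the class of [1, Theorem 8], even with only unary symbols and with a single disequality as each loop condition.

*Proof.* Construction (a) consists of three such loops and a final assumption. A loop `while (x != d) x := t(x)` with a private symbol $t$ supplies an arbitrary count.

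Linear constraints on the counts can be expressed without arithmetic. Let $m$ and $n$ be linear forms in the counts with coefficients in $\mathbb N$. Using a private symbol $s$, let the loops accumulate $u=s^m(a)$ and $v=s^n(a)$. The assumptions $s(v)=s(s(v))$ and $u\ne s(u)$ are jointly satisfiable exactly when $m\le n$. ∎

## 5 Related Work

The closest work is that of Du et al. [1]. It supplies the idea of adding parametric iteration to EUF, the use of arithmetic with divisibility, and the restrictions addressed here. Our proof does not rely on their conditional congruence graphs. Their program class admits general loop conditions in the absence of periodic equivalences. Theorem 3 admits all periodic equivalences and restricts the conditions. Corollary 1 shows that the two freedoms cannot be combined.

Paterson [9] decided equivalence of monadic program schemata with nonintersecting loops, and Lewis [10] removed the restriction on arity. Those schemata test uninterpreted predicates and can be evaluated in the free term algebra. Gulwani and Tiwari [11] and Godoy and Tiwari [12] check assertions without equality assumptions. In our setting, equations between unboundedly large terms change the algebra in which the loops run. Coherent programs [3] allow equality assumptions, but restrict when terms may be recomputed or equated. Disjunctive satisfiability for regular sets of existential formulas is undecidable in general [13].

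Bozga and Iosif [8] prove that flat list programs are undecidable on heaps with more than one cycle, and decidable with at most one. The idea of obtaining a least common multiple from two cycles, used in Theorem 4, comes from their work. Theorem 3 places no bound on the number of cycles.

Several of our tools have classical sources. The description of finitely presented algebras by finite tables is standard; see [6]. Lemma 2(b) is an analogue of the chain condition for unification used in [11]. Obtaining uniform statements from nonstandard models follows the method of van den Dries and Schmidt [14]. The links in Appendix A adapt the delay arguments used for word transducers [15].

## 6 Conclusion

Parametric iteration in EUF remains decidable for arbitrary loop bodies, for led sentinel guards, and for test-free unary loops with arbitrary control flow. Each of three simple further guard forms makes it undecidable.

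Two questions remain. The first is complexity: the arithmetic atoms alone make EUF\* NEXP-hard [16], and Algorithm 1 gives no upper bound. The second is whether test-free nested loops remain decidable with symbols of higher arity.

## Appendix A: Details of the Proof of Lemma 10

Write $v\cdot w$ for the result of applying the letters of a word $w$ of unary symbols to $v$, from left to right. A tuple $(v_1,\dots,v_m)$ is *spread* if the elements $v_j\cdot w$ are distinct for distinct pairs $(j,w)$, where $w$ ranges over standard words. Applying words to its components keeps a tuple spread. Two words are *comparable* if one is a prefix of the other.

Call a true path statement *reduced* if it satisfies four conditions.

1. Every update has the form $x:=x\cdot w$.
2. The graph is strongly connected, its initial and final vertices coincide, and all edge counts are nonstandard.
3. On each register, two closed paths at the initial vertex write noncommuting words.
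4. Some standard path takes the initial state to a spread state.

### A.1 Reduction

We show that every true path statement follows from reduced ones and true atoms of the other kinds. The proof is by induction on the number of registers.

**Condition 1.** Trace the final values backward along the path. Each value comes from one register or from a parameter. The number of traced registers therefore never increases as we go backward. Cut out the finitely many edges at which it drops.

Between these edges, the traced registers at consecutive times are in bijection. Put an enumeration of them into the control state and discard the other registers. Each piece now satisfies Condition 1, and the original counts are sums of the new counts and constants.

**Condition 2.** Delete unused edges. If an edge is used a standard number of times, cut out its occurrences. Otherwise, if the path is not closed, cut it at its last visit to its first vertex. The first part is closed, and the second uses fewer edges. By induction on the number of edges we obtain Condition 2.

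**Condition 3.** Suppose that the words written on $x$ by closed paths commute pairwise. Then they are powers of one word $u$. This inclusion of regular languages has a finite invariant, so it also holds for paths in $M$. The final value of $x$ is $a_x\cdot u^m$, where $m|u|$ is a linear function of the edge counts. Replace $x$ by a run statement and use the induction hypothesis.

Given Condition 3, there is a standard $L$ with the following property:

(∗) From each vertex, and for each register, two paths write incomparable words of length at most $L$ on that register.

Indeed, go to the initial vertex and follow the two closed paths in either order.

**Condition 4.** By Lemma 2(a), the initial state generates the free completion of a finite set $C$. A reachable value outside $C$ is uniquely $c\cdot w$, where $c\in C$ and the first letter of $w$ leads out of $C$. Identify it with the word $cw$, and call $|w|$ its distance from $C$. Pairwise incomparable values outside $C$ form a spread tuple.

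A *link* at a vertex is a relation $y=x\cdot d$ between two registers with values outside $C$. It is *locked* if their values remain comparable along every standard path from that vertex. This depends only on the vertex, the registers and $d$. By (∗), a locked link has $|d|<L$.

Represent a link by the element $g=x^{-1}y$ of the free group. An edge writing $w_x$ and $w_y$ acts by $g\mapsto w_x^{-1}gw_y$. This action is injective and sends locked links to locked links. The sets of locked links are finite and the graph is strongly connected, so each edge acts bijectively on them. Consequently, two values outside $C$ cannot acquire a locked link unless they already have one.

Suppose that some standard path reaches a state with no value in $C$ and no locked link. Then we can make the comparable pairs incomparable one at a time. This gives Condition 4.

Otherwise, every state reached by a standard path has a value in $C$ or a locked link. Let $\lambda$ bound the lengths of the words on edges. Store in the control state the locked links and all register values at distance at most $L+\lambda$ from $C$. This finite information is updated deterministically. Distances never decrease. A new locked link requires one of its registers to have just left $C$, and in that case both values were stored.

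Keep the control states reached by standard paths. At each of them, some register equals a parameter or is obtained from another register by a known word. Omit that register. The resulting unary program simulates the original one in every algebra satisfying finitely many recorded equations. By induction in $M$, it also does so along nonstandard paths in $A$. It has fewer registers, so the induction hypothesis applies.

### A.2 Realization

We now have finitely many reduced path statements and a finite set $\Gamma$ of other true atoms. Let $P$ contain $S_0$, all data names, and the values of the register-free subterms of $\Gamma$. Let $\mathcal L$ list the tracks of $\Gamma$, as in Lemma 9.

For each path statement, choose a standard path from its initial vertex, called its *prefix*, so that all the values reached form one spread tuple. To do this, work in the subalgebra generated by all initial states. Use Condition 4, and extend the paths until all values leave the finite set given by Lemma 2(a). If values from different statements are comparable, extend one until it is longer by at least $L$. Then use (∗) to make the other incomparable with it.

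Extend the prefixes until no further word can take any value into $P$. Then extend them again, ending at their initial vertices. Choose these last extensions so that the word written on each register contains a factor with no period at most $|\mathcal L|$, followed by at least $|\mathcal L|$ letters. This is possible by Condition 3. It provides exponentially many words of a common length, while boundedly many words of a given length have such a period.

Record all values along the prefixes, letter by letter, with their table and disequations. Record closure statements along the last extensions. Record that the edge counts are balanced at every vertex and exceed those of the prefixes. Realize these statements together with $\Gamma$ in an algebra $B$. Let $R$ consist of $P$ and the values of the tracks in $\mathcal L$, and let $B'$ be its free completion.

A value at the end of a prefix is not a value of a track in $\mathcal L$. Otherwise, by Lemma 3(a), the symbols read while descending through the last extension would have period at most $|\mathcal L|$ after $|\mathcal L|$ steps. These end values are therefore fresh in $B'$.

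No end value is a descendant of another. The fresh descendants of an end value all occur on its prefix. By the recorded disequations, such a coincidence would hold in $A$, where the tuple is spread.

The remaining edge counts are positive and balanced. By Euler's theorem, each prefix extends to a closed path with the required counts. Run these paths in $B'$. The fresh descendants of each final value form a chain through the end value of its prefix. So the final values are fresh, and none is a descendant of another. In particular, none is an argument of an entry used along the paths.

Keep the entries of $R$ and the entries used along the paths. Change each entry that produces a final value so that it produces the required target in $P$. This is a functional table. Its free completion satisfies $\Gamma$ and all the path statements. ∎
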